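# Exact Minimax Estimation of a Smooth Mixing Distribution on an Interval in Poisson Mixture Models via Chebyshev Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic minimax value of the mean integrated squared error $E\int(\hat G-G)^2dG$ is determined for a Poisson mixing distribution $G$ with a bounded Lipschitz density on a known interval $[0,D]$. Without censoring it is $\Gamma(\log\log n/\log n)^4$, where $\Gamma$ is the value of an explicit variational problem. Under independent right censoring with any everywhere positive survival function $S$, it is $\Gamma m_n^{-4}$, where $m_n$ is the largest $k$ with $k!\le nS(k)$. One estimator, which uses neither $S$ nor the bounds on the density, attains this value and its local counterpart at every $G$ in the class. Higher integer orders of smoothness are treated as well.

*2020 Mathematics Subject Classification.* 62G05, 62G20, 62N02.

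*Key words and phrases.* Poisson mixture; Minimax constant; Right censoring; Chebyshev moments.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent counts with common probability mass function
$$p(x)=\int_0^D e^{-\lambda}\frac{\lambda^x}{x!}\,dG(\lambda),\qquad x=0,1,\dots, \tag{1.1}$$
where $D$ is known. We estimate the mixing distribution function $G$ and judge an estimator $\tilde G$ by
$$R_n(\tilde G,G)=E_G\int_0^D(\tilde G-G)^2\,dG. \tag{1.2}$$

Klaassen and Mnatsakanov [4] obtain the bound $O((\log\log n/\log n)^2)$ for this risk when $G$ has a density $g\le C$ with Lipschitz constant $L$. They extend it to right censored counts if the censoring distribution is known or continuous and its survival function $S$ satisfies a bound on $\sum_xp(x)/S(x)$. Their lower bound of the same order concerns the larger class without the Lipschitz condition.

We show that on the Lipschitz class, with $CD>1$, the minimax risk is $(\Gamma+o(1))(\log\log n/\log n)^4$, where
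$$\Gamma=\frac{\pi^4}{360L^4}\,\sup_g\int_0^D\lambda^2(D-\lambda)^2\,(L^2-g'^2)^2(3L^2-g'^2)\,g\,d\lambda \tag{1.3}$$
and $g$ ranges over the densities of the class. We also find the local minimax constant at each $G$, and the exact effect of every independent censoring distribution with unbounded support. The complete statement is Theorem 5.1.

Kernel estimators of the mixing density and distribution function, with almost optimal rates in the Poisson case, are studied in [12] and [6]. Hengartner [3] gives rates for the density on Hölder and Sobolev classes and proves optimality on the latter; see [2] for classes of $C^2$ densities. Optimal Wasserstein rates without smoothness are found in [8]. Closest to our work is that of Roueff and Rydén [10], who obtain the exact constant for the density on classes defined by its $L^2$ approximation errors. These papers treat uncensored data, and their density rates already suggest the exponent 4. Our contribution is the constant for the loss (1.2) under pointwise constraints, its local form, and its dependence on the censoring. The main tool is Lemma A.1, a Fourier inequality for bounded functions that takes their mean into account.

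## 2. Construction of an Approximate Inverse

Fix an integer $r\ge2$ and positive $C,D,L$ with $CD>1$. Let $\mathcal G_r$ consist of the distribution functions on $[0,D]$ that have a density $g\le C$ and for which $G^{(r-1)}$ is Lipschitz on $[0,D]$ with constant $L$. Call $G\in\mathcal G_r$ *inner* if
$$\max g<C,\qquad \|G^{(r)}\|_\infty<L,\qquad \inf_{\lambda<D}g(\lambda)/(D-\lambda)>0.$$
The uniform distribution is inner.

The class of [4] is $\mathcal G_2$, or its subclass with $g(D)=0$ if the Lipschitz condition is imposed on $[0,\infty)$. To cover both readings, we let $\mathcal G$ denote either $\mathcal G_r$ or $\{G\in\mathcal G_r:g(D)=0\}$, and assume in the second case that $\mathcal G$ has an inner element. For $r=2$ this holds whenever the subclass has more than one element, as one sees by normalizing $\min\{C,L(D-\lambda)\}$. The class $\mathcal G$ is convex, and by the Arzelà–Ascoli theorem it is compact in $C^{r-1}[0,D]$. We write $\mathcal G(G_0,\varepsilon)=\{G\in\mathcal G:\|G-G_0\|_\infty<\varepsilon\}$.

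Put
$$\sigma=\sqrt{\lambda(D-\lambda)},\qquad \chi_G=\frac12\Big(1+\frac{G^{(r)}}L\Big),\qquad \phi(\rho)=\frac2{\pi^2}\sum_{k\ge1}\frac{\sin^2\pi k\rho}{k^{2r+2}},$$
and let $\Phi$ be the least concave majorant of $\phi$ on $[0,1]$. The local and global constants will be
$$I(G)=4L^2\int_0^D\sigma^{2r}\,\Phi(\chi_G)\,dG,\qquad \Gamma=\sup_{G\in\mathcal G}I(G)\in(0,\infty). \tag{2.1}$$

We identify functions of $\lambda\in[0,D]$ with functions of $\theta\in[0,\pi]$ through $\lambda=\frac D2(1-\cos\theta)$. Then $\sigma=\frac D2|\sin\theta|$ and $d\lambda=\sigma\,d\theta$. For any Lipschitz function $G$ with $G(0)=0$, the even periodic function $f_G=\sigma G'(\lambda)$ has the Fourier series
$$\frac1\pi\Big(\tau_0+2\sum_{k\ge1}\tau_k\cos k\theta\Big),\qquad \tau_k=\int_0^DT_k(1-2\lambda/D)\,dG(\lambda),$$
where $T_k$ is the Chebyshev polynomial. Recovery from such Chebyshev moments is a standard device; see [9].

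For an integer $N$ let $\ell=\ell_N=\lceil N/\sqrt{\log(N+2)}\,\rceil$ and $M=N-3\ell$, and suppose $N\ge4\max(\ell,r)$. Let $w_N(k)$ equal 1 for $|k|\le M$ and 0 for $|k|\ge M+\ell$, and be linear in between. The integrated de la Vallée Poussin mean of the series above is
$$V_NG=\frac{\tau_0\theta}\pi+\frac2\pi\sum_{k\ge1}w_N(k)\frac{\tau_k}k\sin k\theta.$$
With $\hat f_G(k)$ denoting the Fourier coefficients, we have on $[0,\pi]$
$$G-V_NG=\sum_{k\ne0}(1-w_N(k))\frac{\hat f_G(k)}{ik}e^{ik\theta}. \tag{2.2}$$

For $r\ge3$ the endpoints require a correction. Let $P_0$ and $P_D$ be the least squares approximations of $G$ on $[0,D]$ by polynomials of degree less than $r$, with weights $(1-\lambda/D)^{\lfloor N/4\rfloor}$ and $(\lambda/D)^{\lfloor N/4\rfloor}$, respectively. Let $Q_NG$ be the polynomial of degree less than $2r$ that agrees with $G$ at $0$ and $D$, and whose derivatives of orders $1,\dots,r-1$ agree with those of $P_0$ at $0$ and of $P_D$ at $D$. For $r=2$ put $Q_NG=0$. Our approximate inverse is
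$$\mathcal A_NG=Q_NG+V_N(G-Q_NG).$$

**Lemma 2.1.** (i) *With $\mu_j=\int\lambda^jdG$, there are functions $B_{Nj}$ and a constant $c$, depending on the model only through $r$ and $D$, such that*
$$\mathcal A_NG=\sum_{j=0}^{N-2\ell}B_{Nj}\,\mu_j,\qquad \sum_j\|B_{Nj}\|_\infty\le e^{cN}. \tag{2.3}$$

(ii) *If $N\to\infty$ along any sequence and $G_N\in\mathcal G$ converges uniformly to $G$, then*
$$\limsup N^{2r}\int(\mathcal A_NG_N-G_N)^2\,dG_N\le I(G).$$

*Proof.* Substitute $\lambda=x/N$ in the problem defining $P_0$. The weight converges to $e^{-x/(4D)}$ and is dominated by $e^{-x/(8D)}$, so the Gram matrix of $1,x,\dots,x^{r-1}$ has an invertible limit. The same holds at $D$. The polynomials $T_k(1-2\lambda/D)$ and $(1-\lambda/D)^k$ have coefficients of size $e^{O(k)}$, and $\int_0^D\lambda^jG\,d\lambda=(D^{j+1}\mu_0-\mu_{j+1})/(j+1)$. Expansion in monomials now gives (i).

For later use, note that the Taylor remainder of $G$ at $0$ is at most $L(x/N)^r$. Hence, uniformly on $\mathcal G$,
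$$|P_0^{(j)}(0)-G^{(j)}(0)|+|P_D^{(j)}(D)-G^{(j)}(D)|=O(N^{j-r}),\qquad j<r. \tag{2.4}$$
Part (ii) is proved in Appendix A. $\square$

## 3. Uncensored Counts

As in [4], we use that $\mu_j$ is the $j$th factorial moment of $X$. Let $\hat p$ be the empirical mass function. Put $\hat N=\max_iX_i$ and $\hat\ell=\ell_{\hat N}$, and define
$$\hat\mu_j=\sum_{x=j}^{\hat N-\hat\ell}\frac{x!}{(x-j)!}\,\hat p(x),\qquad \hat G_n=\Big[\sum_{j=0}^{\hat N-2\hat\ell}B_{\hat Nj}\,\hat\mu_j\Big]_0^1, \tag{3.1}$$
where the brackets denote truncation to $[0,1]$. If $\hat N<4\max(\hat\ell,r)$, put $\hat G_n=0$. The estimator uses only $D$ and $r$. Its tuning is chosen for the asymptotics and is not meant as a recommendation for finite samples.

**Theorem 3.1.** *For uncensored counts,*
$$\limsup_{n\to\infty}\Big(\frac{\log n}{\log\log n}\Big)^{2r}\sup_{G\in\mathcal G}R_n(\hat G_n,G)\le\Gamma.$$

By Stirling's formula, this is the case $S\equiv1$ of Theorem 4.1 below.

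## 4. Randomly Right Censored Counts

Let $Y,Y_1,\dots,Y_n$ be i.i.d. with values in $[0,\infty]$ and independent of the counts. We now observe only $Z_i=\min(X_i,Y_i)$ and $\Delta_i=\mathbf 1_{[X_i\le Y_i]}$.

**Assumption 4.1.** $S(x)=P(Y\ge x)$ is positive for every finite $x$.

As pointed out in [4], identifiability is lost without this assumption. Under it,
$$m=m_n=\max\{k:\ k!\le nS(k)\} \tag{4.1}$$
tends to infinity. We also put $d=\lfloor\ell_m/4\rfloor$, so that $d\sim m/(4\sqrt{\log m})$.

Let $n_x=\#\{i:Z_i\ge x\}$ and $n_x^*=\#\{i:Z_i=x,\ \Delta_i=1\}$. We define $\hat G_n$ by (3.1), with $\hat N=\lfloor\max_iZ_i\rfloor$ and the Kaplan–Meier masses
$$\hat p(x)=\frac{n_x^*}{n_x}\prod_{y=0}^{x-1}\frac{n_y-n_y^*}{n_y},\qquad x\le\hat N. \tag{4.2}$$
Without censoring this is the estimator of Section 3.

**Theorem 4.1.** *Under Assumption 4.1, for every $G_0\in\mathcal G$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}m_n^{2r}\sup_{G\in\mathcal G(G_0,\varepsilon)}R_n(\hat G_n,G)\le I(G_0).$$
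*Moreover, $\limsup_n m_n^{2r}\sup_{G\in\mathcal G}R_n(\hat G_n,G)\le\Gamma$.*

*Proof.* The loss is at most 1. Lemma B.1 therefore gives, uniformly in $G$,
$$R_n(\hat G_n,G)^{1/2}\le\max_{|N-m|\le d}\|\mathcal A_NG-G\|_{L^2(G)}+O(e^{-m}). \tag{4.3}$$
Since $d=o(m)$, Lemma 2.1(ii) shows that $\limsup_jm_{n_j}^{2r}R_{n_j}(\hat G_{n_j},G_j)\le I(G_0)$ whenever $n_j\to\infty$ and $G_j\to G_0$ in $\mathcal G$. This is the first assertion. The second follows by compactness of $\mathcal G$. $\square$

## 5. Lower Bound and the Exact Minimax Risk

As in [3], [10] and [4], we use perturbations that leave the first values of $p$ unchanged. To reach the constant, we let the $r$th derivative of $G$ oscillate like a square wave with a random phase. Square waves are the classical extremal functions under a bound on a derivative; see [5]. In this section $N=m+2d$.

**Lemma 5.1.** *Let $r\ge1$ and $v(\theta,y)=\sum_{k=1}^{k_0}v_k(\theta)\cos ky$, with real $v_k\in C_c^\infty(0,\pi)$. There are functions $h_y\in C^r[0,D]$, $0\le y\le2\pi$, such that*
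$$\int_0^De^{-\lambda}\lambda^x\,dh_y(\lambda)=0,\qquad x=0,\dots,m+d, \tag{5.1}$$
*and, uniformly in $\theta$ and $y$,*
$$\frac{d^rh_y}{d\lambda^r}=v(\theta,N\theta+y)+O(1/N), \tag{5.2}$$
$$N^rh_y=\sigma^r\sum_kk^{-r}v_k(\theta)\cos(kN\theta+ky-r\pi/2)+O(1/N). \tag{5.3}$$
*For $0\le j<r$, the derivative $d^jh_y/d\lambda^j$ is $O(1/N)$ and vanishes at $0$ and $D$.*

*Proof.* Let $W_y$ be $e^{-\lambda}\sigma^{-r}$ times the sum over $k$ in (5.3). Let $W_y^-$ be the partial sum of order $m+d+2r+1$ of its sine series on $[0,\pi]$. The frequencies $kN$ exceed this order by at least $d-2r-1$. Repeated partial integration shows that the coefficients of $W_y^-$ are $O(d^{-s})$ for every $s$. Thus $W_y^-$ and its first $r$ derivatives in $\theta$ are $O(1/N)$. Put
$$h_y=N^{-r}e^\lambda\sigma^{2r}(W_y-W_y^-).$$
For smooth $W$ and $j\le r$, induction gives
$$\Big(\frac1\sigma\frac d{d\theta}\Big)^j(e^\lambda\sigma^{2r}W)=e^\lambda\sigma^{2r-j}W^{(j)}+\sigma^{2r-2j}\sum_{i<j}\alpha_{ji}W^{(i)},$$
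with fixed smooth functions $\alpha_{ji}$ on $[0,\pi]$. This yields all assertions except (5.1).

If $\Pi$ is a polynomial of degree at most $m+d$, then $\Pi(\lambda)\sigma^{2r+1}$ is a sine polynomial of degree at most $m+d+2r+1$ on $[0,\pi]$. Hence $\int\Pi e^{-\lambda}h_y\,d\lambda=0$, and (5.1) follows by partial integration. $\square$

The law of the sample restricted to $\{\hat N\le m+d\}$ depends on $G$ only through $p(0),\dots,p(m+d)$. By Lemma B.1, the probability of this event tends to 1. Suppose that all $G+h_y$ are distribution functions with densities between $\underline g\ge0$ and $C$. By (5.1), the restricted law does not depend on $y$. We take $y$ uniform on $[0,2\pi]$ and bound the average squared error, for a fixed sample and fixed $\lambda$, from below by the variance of $h_y(\lambda)$. By (5.3),
$$\liminf_n m^{2r}\inf_{\tilde G}\sup_yR_n(\tilde G,G+h_y)\ge\frac12\sum_kk^{-2r}\int_0^D\sigma^{2r}v_k^2\,\underline g\,d\lambda. \tag{5.4}$$

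Now let $r\ge2$, let $G_0\in\mathcal G$ be inner, and put $\chi_0=\chi_{G_0}$. There are smooth $\chi_i:[0,D]\to[0,1]$ with
$$\chi_i\to\chi_0,\qquad\phi(\chi_i)\to\Phi(\chi_0)\qquad\text{weakly in }L^2. \tag{5.5}$$
This is the usual relaxation argument of the calculus of variations. If $\chi_0$ is constant, then $(\chi_0,\Phi(\chi_0))$ is a convex combination of two points on the graph of $\phi$, and one alternates ever faster between their abscissae. This also covers step functions. Since $\phi$ and $\Phi$ are Lipschitz, approximation in $L^2$ and a diagonal argument give the general case with smooth $\chi_i$.

Let $H_i$ be the $r$-fold integral from $0$ of $2L(\chi_i-\chi_0)$. Then $H_i\to0$ in $C^{r-1}$. Fix $\psi\in C_c^\infty(0,D)$ with $0\le\psi<1$, and put $G_i=G_0+\psi H_i$. Leibniz's rule gives
$$\chi_{G_i}=(1-\psi)\chi_0+\psi\chi_i+\epsilon_i,\qquad\|\epsilon_i\|_\infty\to0. \tag{5.6}$$
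As $G_0$ is inner, there is $\eta>0$ such that, almost everywhere, $(1-\psi)\chi_0+\psi z\in[2\eta,1-2\eta]$ for all $z\in[0,1]$. Given $\varepsilon>0$, fix $i$ so large that $\|\epsilon_i\|_\infty\le\eta$ and $G_i$ is an inner element of $\mathcal G(G_0,\varepsilon)$.

The Fejér mean of the indicator of the arc $[-\pi\rho,\pi\rho]$ is
$$z(\rho,y)=\rho+\sum_{k=1}^{k_0}\Big(1-\frac k{k_0+1}\Big)\frac{2\sin\pi k\rho}{\pi k}\cos ky\ \in[0,1].$$
Apply Lemma 5.1 with $v=2L\psi\,(z(\chi_i,y)-\chi_i)$. For large $n$,
$$\chi_{G_i+h_y}=(1-\psi)\chi_0+\psi z(\chi_i,N\theta+y)+\epsilon_i+O(1/N)\in[0,1].$$
Furthermore, $h_y'=O(1/N)$ everywhere, $h_y'(D)=0$, and $h_y''=O(1/N)$ in a fixed neighbourhood of $D$. Thus $|h_y'|\le O(1/N)(D-\lambda)$. It follows that $G_i+h_y\in\mathcal G(G_0,\varepsilon)$ for large $n$, with density at least $(1-o(1))g_i$.

Using (5.4) and then letting $k_0\to\infty$, we find
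$$\liminf_nm^{2r}\inf_{\tilde G}\sup_{G\in\mathcal G(G_0,\varepsilon)}R_n(\tilde G,G)\ge4L^2\int\sigma^{2r}\psi^2\phi(\chi_i)\,dG_i. \tag{5.7}$$
By (5.5), the right side tends to $I(G_0)$ when first $i\to\infty$ and then $\psi\uparrow1$. By (5.6) and the Lipschitz continuity of $\phi$, the quantity $4L^2\int\sigma^{2r}\phi(\chi_{G_i})\,dG_i$ also comes arbitrarily close to $I(G_0)$.

Finally, if $G_0\in\mathcal G$ is arbitrary and $G_*\in\mathcal G$ is inner, then $(1-t)G_0+tG_*$ is inner for $0<t\le1$, and its value of $I$ tends to $I(G_0)$ as $t\downarrow0$. So the left side of (5.7) is at least $I(G_0)$ for every $G_0\in\mathcal G$. Together with Theorem 4.1, this proves our main result.

**Theorem 5.1.** *Let $r\ge2$ and $\mathcal G$ be as in Section 2, let Assumption 4.1 hold, and define $m_n$ by (4.1). Then*
$$\lim_{n\to\infty}m_n^{2r}\inf_{\tilde G}\sup_{G\in\mathcal G}R_n(\tilde G,G)=\Gamma=4L^2\sup_{G\in\mathcal G}\int_0^D\sigma^{2r}\phi(\chi_G)\,dG.$$
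*For every $G_0\in\mathcal G$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}m_n^{2r}\inf_{\tilde G}\sup_{G\in\mathcal G(G_0,\varepsilon)}R_n(\tilde G,G)=I(G_0),$$
*and the same holds with $\limsup$. The infima are over all estimators, including those that use $S$, $C$ and $L$. The estimator $\hat G_n$, which uses none of these, attains all the limits.*

For $r=2$, the Fourier series of the sixth Bernoulli polynomial gives
$$\phi(\rho)=\frac{\pi^4}{45}\rho^2(1-\rho)^2\big(1+2\rho(1-\rho)\big),$$
which yields (1.3). For $\mathcal G=\mathcal G_2$, the uniform density and the bound $\sigma\le D/2$ show that $\pi^4/3600\le\Gamma/(L^2D^4)\le\pi^4/1920$.

The cost of censoring can be read off from (4.1). If $-\log S(x)/(x\log x)\to\alpha\in[0,\infty)$, the minimax risk is asymptotically $(1+\alpha)^{2r}$ times its uncensored value. The condition $\sum_xp(x)/S(x)<\infty$ from [4] implies $S(x)\ge e^{-O(x)}/x!$ by (B.1), so for $r=2$ it allows a factor of at most 16. This factor occurs when $Y$ is Poisson with mean $2D$. If $-\log S(x)\sim x^\kappa$ with $\kappa>1$, the condition of [4] fails, and the minimax risk is $(\Gamma+o(1))(\log n)^{-2r/\kappa}$.

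For merely bounded densities, the class of the lower bound in [4], we obtain the order but not the constant.

**Theorem 5.2.** *Let $CD>1$ and let Assumption 4.1 hold. Over all distributions on $[0,D]$ with a density bounded by $C$, the minimax risk has exact order $m_n^{-2}$. The estimator $\hat G_n$ with $r=2$ has maximal risk at most $(C^2D^2/4+o(1))m_n^{-2}$.*

*Proof.* We have $0\le f_G\le CD/2$ and $\int_0^\pi f_G\,d\theta=1$. By (2.2) and Parseval's identity, $\int(G-V_NG)^2dG\le(CD/2)^2M^{-2}$ for every order $N$. Inequality (4.3) holds on this class too and gives the upper bound. For the lower bound, use (5.4) with $r=1$, uniform $G$, and $v=v_1\cos y$ for a sufficiently small $v_1\not\equiv0$. $\square$

## Appendix A. Proof of Lemma 2.1(ii)

For $0<\rho\le\frac12$ put
$$\beta=-\frac d{d\rho}\frac{\phi(\rho)}\rho,\qquad b=\frac{\phi(\rho)}\rho+\beta\rho.$$
Call $\rho$ *admissible* if $\beta\ge0$. Since $\phi'(\frac12)=0$, we have $\beta>0$ at $\rho=\frac12$.

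The next proof draws on three known ideas: interpolating band-limited majorants [11], integration of an autocorrelation against a kernel to bound a Fourier tail [1], and the triangle inequality for indicator variograms [7].

**Lemma A.1.** *For admissible $\rho$ there is a continuous $\Psi:\mathbb R\to[0,\infty)$, with $\Psi(0)=\beta$ and $\Psi(\xi)\ge\xi^{-2r}$ for $|\xi|\ge1$, such that*
$$\sum_{k\in\mathbb Z}\Psi(k/M)\,|\hat\chi(k)|^2\le b\,\hat\chi(0) \tag{A.1}$$
*for every $M>0$ and every measurable $2\pi$-periodic $\chi$ with values in $[0,1]$.*

*Proof. Step 1: the kernel.* Put $a=2\pi\rho$ and
$$A=\frac{4r}{\sin^2\pi\rho}\sum_{k\ge1}\frac{\sin^2\pi k\rho}{k^{2r+2}},$$
$$F(t)=\beta+2\sum_{k\ge1}\frac{\cos kt}{k^{2r}},\qquad J(t)=4r\sum_{k\ge1}\frac{\sin kt}{k^{2r+1}}-A\sin t.$$
Define
$$K(t)=(2\pi-t)F(t)+J(t),\qquad\Psi(\xi)=\frac1{2\pi^2}\int_0^{2\pi}K(t)\cos\xi t\,dt.$$
With $q(s)=F(s)-J(s)/s$, we have for $0<s\le\pi$
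$$K(s)=2\pi F(s)-sq(s),\qquad K(2\pi-s)=sq(s). \tag{A.2}$$
Termwise integration gives
$$\int_0^aJ\,ds=0,\qquad\int_0^asF\,ds=2\pi^2(\rho^2\beta+\rho\phi'-\phi),\qquad\int_0^aF\,ds=\pi(2\rho\beta+\phi'),$$
with $\phi$ and $\phi'$ evaluated at $\rho$. Consequently,
$$\int_0^asF\,ds=\int_0^asq\,ds=0,\qquad\int_0^aF\,ds=\pi b. \tag{A.3}$$

*Step 2: the bounds on $\Psi$.* For noninteger $\xi$, termwise integration yields
$$\Psi(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\Big[\frac\beta{\xi^2}+\frac A{\xi^2-1}+\sum_{k\ne0}\Big(\frac{k^{-2r}}{(\xi-k)^2}-\frac{2rk^{-2r-1}}{\xi-k}\Big)\Big].$$
In particular, $\Psi(0)=\beta$. For $|\xi|<1$ we have $\pi^2\xi^2/\sin^2\pi\xi=\sum_{j\ge0}e_j\xi^{2j}$, where $e_0=1$ and $e_j=(4j-2)\zeta(2j)$. The meromorphic function $\pi^2\xi^{-2r}/\sin^2\pi\xi$ is the sum of its principal parts, so
$$\Psi(\xi)=\xi^{-2r}+\frac{\sin^2\pi\xi}{\pi^2}\Big[\frac\beta{\xi^2}+\frac A{\xi^2-1}-\sum_{j=0}^re_j\xi^{2j-2r-2}\Big]. \tag{A.4}$$

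The sequence $4j(\zeta(2j)-1)$ decreases and is below 1 for $j\ge2$. Together with $|\sin kx|\le k|\sin x|$, this gives $4r\le A\le4r\zeta(2r)<4r+1$. It also gives $e_j<A$ for $j\le r$, while $e_j>4r+2>A$ for $j>r$.

For $|\xi|>1$, the expansion $1/(\xi^2-1)=\sum_{j\ge1}\xi^{-2j}$ shows that the bracket in (A.4) is nonnegative. For $0<|\xi|<1$, (A.4) becomes
$$\Psi(\xi)=\frac{\sin^2\pi\xi}{\pi^2}\Big[\frac\beta{\xi^2}+\sum_{j>r}(e_j-A)\xi^{2j-2r-2}\Big]\ge0.$$
The integers are covered by continuity.

*Step 3: a comparison of $q$ and $F$.* Write $Uf(v)=-\int_0^vs^2f'(s)\,ds$. We claim that
$$0\le Uq\le2\,UF\qquad\text{on }[0,\pi]. \tag{A.5}$$
Let
$$\omega(v)=2-2\cos v-v\sin v=v^4\int_0^1(1-x)x^2\,\frac{\sin vx}{vx}\,dx.$$
Then $U$ maps $\sin(ks)/s$ to $\omega(kv)/k$, and $|\omega(v)|\le v^4/12$ for all $v$. On $[0,\pi]$ the function $\sin z/z$ decreases and is at most $1-z^2/6+z^4/120$. Hence
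$$\frac4{\pi^4}\le\frac{\omega(v)}{v^4}\le\frac1{12}-\frac{v^2}{180}+\frac{v^4}{6720}\le\frac1{12}-\frac{v^2}{250},\qquad0<v\le\pi.$$

For $r=2$, summation of the series gives
$$F=\beta+\frac{\pi^4}{45}-\frac{\pi^2s^2}6+\frac{\pi s^3}6-\frac{s^4}{24},\qquad q=\beta-\frac{\pi^4}{15}+\frac{\pi^2s^2}{18}-\frac{s^4}{120}+A\frac{\sin s}s.$$
Therefore
$$\frac{2UF}{v^4}=\frac{\pi^2}6-\frac{\pi v}5+\frac{v^2}{18},\qquad\frac{Uq}{v^4}=A\frac{\omega(v)}{v^4}-\frac{\pi^2}{36}+\frac{v^2}{180}.$$
Since $8\le A<9$, we obtain $Uq/v^4\ge32/\pi^4-\pi^2/36>0$ and
$$(2UF-Uq)/v^4\ge1.169-0.629v+0.086v^2.$$
This quadratic has negative discriminant and is thus positive.

For $r\ge3$ we have
$$|UF-Uq|\le\frac{v^4}{12}\Big(A-4r+4r\sum_{k\ge2}k^{2-2r}\Big)\le(\zeta(6)+\zeta(4)-2)\,v^4\le\frac{v^4}{10}.$$
On the other hand, $-F'(s)\ge2(2-\zeta(4))\sin s\ge1.8\sin s$ on $[0,\pi]$. Monotonicity of $\sin z/z$ gives $\int_0^vs^2\sin s\,ds\ge(\pi^2-4)\pi^{-4}v^4\ge0.06v^4$. Thus $UF\ge0.108v^4$, and (A.5) follows.

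*Step 4: the inequality.* Let $f$ be a linear combination of $F$ and $q$, and put $\bar f(v)=2v^{-2}\int_0^vsf\,ds$. Then $f=\bar f-v^{-2}Uf$ and $\bar f'=-2v^{-3}Uf$, and $\bar f(a)=0$ by (A.3). Hence
$$f(s)=\int_s^a\frac{2Uf(v)}{v^3}\,dv-\frac{Uf(s)}{s^2},\qquad0<s\le\pi. \tag{A.6}$$
By (A.5), both $q$ and $2F-q$ are nonpositive on $[a,\pi]$. As $K(s)=\pi(2F-q)+(\pi-s)q$, it follows from (A.2) that
$$K\le0\qquad\text{on }[a,2\pi-a]. \tag{A.7}$$
For continuous $h$, (A.6) and Fubini's theorem also give
$$\int_0^afh\,ds=\int_0^a\frac{Uf(v)}{v^3}\Big[2\int_0^vh\,ds-vh(v)\Big]dv. \tag{A.8}$$

Now define
$$\gamma(t)=\frac1{2\pi}\int_0^{2\pi}\chi(\theta)\big(1-\chi(\theta+t/M)\big)\,d\theta=\hat\chi(0)-\sum_k|\hat\chi(k)|^2\cos(kt/M).$$
This function is continuous, even and at most $\hat\chi(0)$. It is subadditive because, for $x,y,z\in[0,1]$,
$$x(1-y)+y(1-z)-x(1-z)=y(1-x)(1-z)+(1-y)xz\ge0.$$
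Therefore the functions
$$\Lambda_1(v)=\int_0^v[\gamma(s)+\gamma(v-s)-\gamma(v)]\,ds,$$
$$\Lambda_2(v)=2\int_0^vs\,[\gamma(2\pi-s)+\gamma(v-s)-\gamma(2\pi-v)]\,ds$$
are nonnegative. The bracket in (A.8) equals $\Lambda_1$ for $h=\gamma$, and $\Lambda_2-v\Lambda_1$ for $h(s)=s(\gamma(2\pi-s)-\gamma(s))$. With $\Omega=[0,a]\cup[2\pi-a,2\pi]$, (A.2) and (A.5) yield
$$\int_\Omega K\gamma\,dt=\int_0^av^{-3}\big[(2\pi\,UF-v\,Uq)\Lambda_1+Uq\,\Lambda_2\big]dv\ge0.$$
By (A.7), (A.2) and (A.3), the left side of (A.1) is therefore
$$\frac1{2\pi^2}\int_0^{2\pi}K\,(\hat\chi(0)-\gamma)\,dt\le\frac{\hat\chi(0)}{2\pi^2}\int_\Omega K\,dt=b\,\hat\chi(0).\qquad\square$$

Next we localize (A.1). With $M=N-3\ell$ again, let $\mathcal T_N$ be the Fourier multiplier on $L^2$ of the circle with symbol
$$t_N(k)=(1-w_N(k))\Big(\frac M{ik}\Big)^r,\qquad t_N(0)=0.$$
These operators are contractions and tend to zero strongly. The commutator of $\mathcal T_N$ with multiplication by $e^{i\theta}$ has norm $\sup_k|t_N(k+1)-t_N(k)|\le1/\ell+r/M$. By trigonometric approximation,
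$$\|\mathcal T_N\psi-\psi\mathcal T_N\|_{L^2\to L^2}\to0\qquad\text{for every continuous }\psi. \tag{A.9}$$

**Lemma A.2.** *Let $\chi_N$ be $2\pi$-periodic with values in $[0,1]$ and converge weakly in $L^2$ to $\chi$. For every continuous $u\ge0$ on the circle,*
$$\limsup\int u\,|\mathcal T_N\chi_N|^2d\theta\le\int u\,\Phi(\chi)\,d\theta.$$

*Proof.* Passing to a subsequence, we may assume that the measures $|\mathcal T_N\chi_N|^2d\theta$ converge weakly to a measure $\nu$. Fix an admissible $\rho$ and a continuous $\psi$ with values in $[0,1]$. Let $c_{Nk}$ be the Fourier coefficients of $\psi\chi_N$. For $k_0<M$, Lemma A.1 gives
$$\sum_k|t_N(k)c_{Nk}|^2+\sum_{|k|\le k_0}\Psi(k/M)|c_{Nk}|^2\le b\,c_{N0}.$$
Let $N\to\infty$, using (A.9), and then let $k_0\to\infty$. We obtain
$$\int\psi^2d\nu\le\int(b\psi\chi-\beta\psi^2\chi^2)\,d\theta.$$
Letting $\psi$ decrease to indicators of closed sets shows that $\nu$ has a density $\nu'$. At every common Lebesgue point of $\nu'$ and $\chi$, we have $\nu'\le b\chi-\beta\chi^2$ for all admissible $\rho$. Since $\mathcal T_N1=0$, the same holds with $1-\chi$ in place of $\chi$.

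As $\Phi(x)=\Phi(1-x)$, it remains to find, for each $x\in(0,\frac12]$, an admissible $\rho$ with $bx-\beta x^2\le\Phi(x)$; the case $x=0$ is trivial. Let $\rho$ maximize $\phi(s)/s$ on $[x,\frac12]$. Since $\beta>0$ at $\frac12$, either $\rho=x$ and $\beta\ge0$, or $\rho$ is an interior point and $\beta=0$. In both cases $bx-\beta x^2=x\phi(\rho)/\rho$, which is at most $\Phi(x)$ by concavity. $\square$

*Proof of Lemma 2.1(ii).* By compactness, $G_N\to G$ in $C^{r-1}$, and so $\chi_{G_N}\to\chi_G$ weak-$*$ in $L^\infty$. Put $Q=0$ if $r=2$. Otherwise let $Q$ be the polynomial of degree less than $2r$ that agrees with $G_N$ up to order $r-1$ at both endpoints. Then
$$G_N-\mathcal A_NG_N=(1-V_N)(G_N-Q)+(1-V_N)(Q-Q_NG_N). \tag{A.10}$$

For $r\ge3$, expand $Q-Q_NG_N$ in the Hermite basis. By (2.4), a basis polynomial $H$ belonging to a derivative of order $j\in\{1,\dots,r-1\}$ has coefficient $O(N^{j-r})$. It has zeros of multiplicity at least $j$ at both endpoints. Thus $f_H$ is $|\sin\theta|^{2j-1}$ times a trigonometric polynomial, and has a bounded weak derivative of order $2j-1$. By (2.2), $(1-V_N)H$ is $O(N^{-2j})$ in $L^2(d\theta)$. The last term of (A.10) is therefore $O(N^{-r-1})$ in this norm.

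Let $f=f_{G_N-Q}$. Its derivative of order $r-2$ is Lipschitz on the whole circle. For $r=2$ this is immediate, and for $r\ge3$ it holds because the one-sided derivatives up to that order vanish at $0$ and $\pi$. By (2.2), the first term on the right of (A.10) equals $M^{-r}\mathcal T_Nf^{(r-1)}$.

Put $\chi_N=\chi_{G_N}$ on $(0,\pi)$. Extend it by $\chi_N(-\theta)=\chi_N(\theta)$ for odd $r$, and by $\chi_N(-\theta)=1-\chi_N(\theta)$ for even $r$. The chain rule gives
$$f^{(r-1)}=2L\sigma^r\chi_N+\kappa_N,$$
where $\kappa_N$ depends on $G_N$ only through $Q$ and derivatives of order less than $r$, and hence converges in $L^2$. So $\mathcal T_N\kappa_N\to0$. By (A.9),
$$M^r(G_N-\mathcal A_NG_N)-2L\sigma^r\mathcal T_N\chi_N\to0\qquad\text{in }L^2(0,\pi).$$
Finally, $dG_N=g_N\sigma\,d\theta$, $g_N\to g$ uniformly, and $M/N\to1$. Lemma A.2 with the continuous weight $u=4L^2\sigma^{2r+1}g\,\mathbf 1_{[0,\pi]}$ completes the proof. $\square$

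## Appendix B. The Kaplan–Meier Moments

Call a sequence *negligible* if it is $O(e^{-cm})$ for every $c>0$. Since $d\log d/m\to\infty$, the sequence $1/d!$ is negligible.

**Lemma B.1.** *Under Assumption 4.1 there is a negligible sequence $\eta_n$ with the following property. For every distribution $G$ on $[0,D]$ with a density bounded by $C$, with probability at least $1-\eta_n$,*
$$|\hat N-m|\le d\qquad\text{and}\qquad|\hat G_n-G|\le|\mathcal A_{\hat N}G-G|+\eta_n\ \text{ on }[0,D].$$

*Proof.* Such a $G$ gives mass at least $\frac12$ to $[1/(2C),D]$, and $P(X\ge x)\le E\binom Xx$. Hence, for some $c_0=c_0(C,D)>0$,
$$\frac{e^{-c_0(x+1)}}{x!}\le p(x)\le P(X\ge x)\le\frac{D^x}{x!}. \tag{B.1}$$
Since $nS(m+1)<(m+1)!$,
$$P(\hat N>m+d)\le nS(m+1)\frac{D^{m+d+1}}{(m+d+1)!}\le\frac{D^{m+d+1}}{d!},$$
which is negligible. Since $nS(m)\ge m!$,
$$nS(m)p(x)\ge\nu_n:=e^{-c_0m}d!,\qquad x\le m-d, \tag{B.2}$$
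and $1/\nu_n$ is negligible. In particular, $P(\hat N<m-d)\le e^{-\nu_n}$.

For $x<m-d$, the counts $n_x$, $n_x^*$ and $n_x-n_x^*$ are binomial with means
$$nS(x)P(X\ge x),\qquad nS(x)p(x),\qquad nS(x)P(X\ge x+1).$$
By (B.2), each mean is at least $\nu_n$. By Chebyshev's inequality, all these counts have relative error at most $\nu_n^{-1/3}$, except on an event of probability at most $3m\nu_n^{-1/3}$. Replacing the counts in (4.2) by their means gives exactly $p(x)$. Outside the exceptional event we thus have
$$|\hat p(x)/p(x)-1|\le\delta_n,\qquad x<m-d,$$
where $\delta_n=O(m\nu_n^{-1/3})$ is negligible.

If in addition $|\hat N-m|\le d$, then $\hat\ell\sim4d$, so $\hat N-\hat\ell<m-d$ for large $n$. For $j\le\hat N-2\hat\ell$, (B.1) yields
$$|\hat\mu_j-\mu_j|\le\delta_n\mu_j+\sum_{x>\hat N-\hat\ell}\frac{D^x}{(x-j)!}\le D^j\Big(\delta_n+e^D\frac{D^{\hat\ell}}{\hat\ell\,!}\Big).$$
This bound is negligible uniformly in $j$ and $\hat N$, and remains so after multiplication by the factor $e^{c\hat N}$ from (2.3). Truncation to $[0,1]$ does not increase the distance to $G$. $\square$
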